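# Non-Blind Equilibria in Finite-Horizon Timed Network Congestion Games: PLS-Completeness and Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed network congestion game, players cross a graph whose edges open at given dates, and pay for the time they spend in crowded vertices. *Non-blind* strategies let them watch one another and punish deviations. This enlarges the set of Nash equilibria, so the known lower bounds on the complexity of finding an equilibrium, and on the cost of the best one, no longer apply.

We prove such lower bounds for pure non-blind strategies in discrete time. For games with listed players and a horizon given in unary, finding the outcome of any Nash equilibrium is PLS-complete. This holds with affine weights, two source–target pairs and horizon 6. With general non-decreasing weights, it holds for $\alpha$-approximate equilibria, for every $\alpha\ge 1$. For finite-horizon games whose weights are polynomials of degree at most $d$ with non-negative coefficients, the worst-case price of stability lies between $d+1-2^{-\Omega(d)}$ and $d+1$. It is thus asymptotically the same as for blind strategies.

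## 1 Introduction

*Network congestion games* describe selfish players who choose routes in a graph and pay more when they share a resource. They always have pure Nash equilibria [Ros73]. Finding one takes polynomial time when all players have the same source and target, and is complete for the local-search class PLS [JPY88] in general [FPT04], even with linear costs [ARV08]. In general congestion games, approximate equilibria are just as hard to find [SV08]. Equilibria may also be inefficient. The *price of stability* compares the cheapest equilibrium with the social optimum. For congestion games with polynomial costs of degree $d$, its worst-case value approaches $d+1$ as $d$ grows [CG16].

*Timed network games.* In the models of [HMRT11, AGK17, AGK18], two players hinder each other only if they use a resource at the same time. Computing an equilibrium of a timed network game is again PLS-complete [AGK17]. In these works strategies are *blind*: a player selects a timed path and keeps to it.

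*Non-blind strategies.* Bertrand, Markey, Sadhukhan and Sankur [BMSS20] let players react to what they observe, and Goeminne, Markey and Sankur [GMS22] brought this idea to timed networks. Both papers give games in which threats sustain an equilibrium cheaper than every blind one. Both decide the existence of equilibria under cost constraints in exponential space.

This raises the question whether threats remove the two classical obstacles. Do they make *some* equilibrium easy to find, as in two-player repeated games [LS05]? Do they lower the worst-case price of stability?

The classical constructions do not answer either question. They rely on each player staying on one of a few intended paths. A punishing player has no reason to do so, and whoever shares a vertex with a path can follow that path from there on. The vertices that make players interact therefore also let them threaten each other.

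*Our contributions.* We consider pure strategies, discrete time and a finite horizon.

- With listed players and a unary horizon, finding a non-blind Nash equilibrium is PLS-complete, even if only its outcome is requested. Hardness holds for affine weights, two objectives and horizon 6. With one objective, the classical flow algorithm solves the problem.
- With general non-decreasing weights, hardness holds for every approximation factor.
- For polynomial weights of degree $d$ with non-negative coefficients, the worst-case price of stability is $d+1$, up to an error exponentially small in $d$.

Our main tool is a gadget called a *lane*. It lets one player exclude two others, and ensures that neither of the two can keep the other out once she has left. We use lanes to build games in which every unwanted outcome admits a deviation that is profitable whatever the other players do in response.

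*Related works.* Borgs et al. [BCI+10] showed that threats do not make mixed equilibria of three-player repeated games easy to compute. Their games have unrestricted payoffs. Ismaili [Ism18] proved PSPACE-hardness for subgame-perfect equilibria in routing games with queues, where threats must be credible. Mixed equilibria of static network congestion games were recently shown to be CLS-complete [APY26].

Our reduction starts from a satisfiability problem of Scheder and Tantow [ST25], who used it to reprove the result of [SV08]. Simulating circuits with geometrically decreasing weights is standard in PLS reductions [SY91, SV08]. Our encoding of constraints by movable tokens is in the spirit of constraint logic [HD05].

## 2 Preliminaries

### 2.1 Timed network congestion games

*Timed network game.* We use the model of [GMS22]. A timed network is a directed graph $(V,E)$ in which each vertex $v$ has a non-decreasing weight function $\mathrm{wgt}(v):\mathbb N_{>0}\to\mathbb N_{>0}$, and each edge has a *guard*, a finite union of intervals of integer dates. A *timed network game* (TNG) adds $n$ players with objectives $(\mathrm{src}_i,\mathrm{tgt}_i)\in V^2$. Each player must be able to reach her target. Each vertex must have an outgoing edge available after any given date.

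*Semantics.* The players start in their sources at date 0. At date $t$, each player proposes an edge leaving her vertex and a date $t'>t$ in its guard. Time advances to the least proposed date, and the players who proposed that date move. Until she first visits her target, a player pays $\mathrm{wgt}(v)(k)$ per time unit spent in a vertex $v$ holding $k$ players. Her cost is $+\infty$ if she never visits her target. The *social cost* is the sum of all costs.

*Strategies and equilibria.* A strategy maps histories, including past proposals, to proposals. It is *blind* if it follows a fixed timed path. For $\alpha\ge1$, a strategy profile is an *$\alpha$-NE* if no player's cost exceeds $\alpha$ times her cost after a unilateral change of strategy. A Nash equilibrium (NE) is a 1-NE. The price of stability is the least social cost of an NE divided by the least social cost of a play.

**Definition 1.** A TNG has *horizon $H$* if the only edge leaving a target is a self-loop, and every other edge entering a target has its guard included in $[0,H]$.

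In algorithmic statements, the players are listed, $H$ is in unary, and the values of the weight functions on $\{1,\dots,n\}$ are in binary.

### 2.2 Studied problems

**Problem 1 (Equilibrium search).** Given a TNG with horizon $H$ and a rational $\alpha\ge1$, output the positions of the players at dates $0,\dots,H$ in the outcome of some $\alpha$-NE.

Not asking for the punishments makes a hardness result stronger. We call a search problem PLS-complete if it reduces in polynomial time to a problem in PLS, and every problem in PLS reduces to it.

**Problem 2 (Worst-case price of stability).** Estimate the supremum $\mathrm{PoS}(d)$ of the price of stability over finite-horizon TNGs whose weights are polynomials of degree at most $d$ with non-negative coefficients.

**Theorem 1.** *Problem 1 is PLS-complete. It is PLS-hard for games with horizon 6 and two distinct objectives in each of the following cases:*

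1. *$\alpha=1$, and the weights are affine with non-negative coefficients;*
2. *$\alpha\ge1$ is any factor, fixed or given in binary, and the weights are non-decreasing.*

*It is solvable in polynomial time if all players have the same source, or all have the same target.*

**Theorem 2.** *For every $d\ge1$,*
$$d+1-97(d+1)^2(2/3)^{d/2}\ \le\ \mathrm{PoS}(d)\ \le\ d+1 .$$
*The lower bound holds for games with horizon 5.*

The two cases of Theorem 1 cannot be merged unless PLS is tractable, since affine congestion games have polynomial-time computable $(2+\varepsilon)$-approximate equilibria [CFGS11]. Proofs are given in the appendices.

## 3 Computation of Nash equilibria

### 3.1 Transformation into a congestion game

The upper bounds in both theorems follow from classical arguments on the time-expanded graph.

**Proposition 1.** *Problem 1 reduces to a problem in PLS, and is solvable in polynomial time with a common source or a common target. Moreover, $\mathrm{PoS}(d)\le d+1$.*

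### 3.2 Bounding punishments

*Layered games.* A TNG is *layered* if its vertices form layers $0,\dots,H$, with sources in layer 0 and targets in layer $H$, and each edge goes from some layer $t-1$ to layer $t$ with guard $[t,t]$. To comply with the model, we add a sink, self-loops on the sink and the targets, and edges with guard $[H+1,\infty)$ from all other vertices to the sink.

The next lemma adapts the easy direction of the characterization of outcomes in [BMSS20, GMS22]. It replaces the optimal punishment by a bound that only involves reachability.

**Lemma 1.** *Let $\rho$ be the outcome of an $\alpha$-NE of a layered game, and let $t<H$. Let $v_t\dots v_H$ be a path from the vertex of Player $i$ at date $t$ to her target. Let $r(v)$ count the other players whose vertex at date $t+1$ in $\rho$ has a possibly empty path to $v$. If Player $i$ pays $c$ in $\rho$ up to date $t+1$, then*
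$$\mathrm{cost}_i(\rho)\le\alpha\Big(c+\sum_{k=t+1}^{H-1}\mathrm{wgt}(v_k)\big(1+r(v_k)\big)\Big).$$

*Route systems.* A *route system* has *shared vertices*, each with a level in $\{1,2,3\}$ and a non-negative, non-decreasing *base cost* $c_v$. Each player has a *type* and a list of routes. A *route* is a possibly empty sequence of shared vertices of increasing levels, together with a non-negative *toll* (0 unless specified).

The associated graph has six layers:

- one *home* per player;
- one *private vertex* per route of each player, entered from her home, whose constant base cost is the toll;
- three layers containing the shared vertices;
- one target per type.

For each route, we add a path from its private vertex, through its shared vertices, to the target of its player. Gaps are filled with fresh vertices of base cost 0.

Different routes can be spliced at shared vertices, so the graph has unintended paths. The system is *rigid* if every path from the private vertex of a route to the target of its player contains all shared vertices of that route.

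A *profile* chooses one route per player. A player *can reach* $v$ if there is a path to $v$ from the private vertex of her chosen route. The *exposure* of a route $\pi$ of Player $i$ is
$$\mathrm{toll}(\pi)+\sum_{v\in\pi}c_v\big(1+r(v)\big),$$
where $r(v)$ is the number of other players who can reach $v$.

The system is *linear* if $c_v(k)=a_v\,(k-1)$ for all shared $v$, and all *slopes* $a_v$ and tolls are integers.

*Example 1.* Player 1 has the route $(v)$ and an empty route with toll 1. Player 2 has the routes $(u)$ and $(u,v)$. The slopes are $a_u=0$ and $a_v=2$. Suppose that Player 1 pays the toll and Player 2 takes $(u)$. This is not a blind equilibrium, since nobody uses $v$. But $(v)$ has exposure 2, and Player 2 can indeed keep Player 1 away by threatening to continue from $u$ to $v$.

**Definition 2.** In a profile of a linear system, the *peak* of a player is the largest of her toll and the numbers $a_vk_v$, where $v$ ranges over her chosen route and $k_v$ counts the other chosen routes containing $v$. The profile is *settled* if every route of every player has exposure at least $4/5$ of her peak.

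**Proposition 2.** *From a rigid linear route system with two types and a rational $\alpha\ge1$, one can build in polynomial time two layered games with horizon 6 and two objectives. The first has affine weights with non-negative coefficients. A settled profile can be read off the outcome of any NE of the first game, and of any $\alpha$-NE of the second.*

It remains to show that settled profiles are hard to find.

### 3.3 From lexicographic satisfiability to a controlled formula

We use the following result.

**Theorem 3 ([ST25, Theorem 3]).** *Given clauses $C_1,\dots,C_m$ of at most four literals, where $C_j$ has weight $2^{m-j}$, it is PLS-complete to find an assignment whose weight of satisfied clauses cannot be increased by flipping one variable.*

Fix such an instance and discard tautological clauses. We call its variables and literals *original*. A *request* is a pair $R=(j,\ell)$ with $\ell\in C_j$. Its *conditions* are the clauses $C_i\setminus\{\neg\ell\}$ for those $i<j$ with $\neg\ell\in C_i$. A request is *improving* if $C_j$ is false and all its conditions are true. An assignment that is not locally optimal has an improving request: take the first clause whose value changes under an improving flip.

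*Rules.* We introduce auxiliary variables, together with *rules* of the form $\text{head}\Rightarrow\text{body}$. The body is a disjunction, and we view a rule as the clause $\neg\text{head}\vee\text{body}$.

1. Each original literal $\lambda$ has *copies* $y_{\lambda,1},\dots,y_{\lambda,M}$, with rules $y_{\lambda,1}\Rightarrow\lambda$ and $y_{\lambda,k+1}\Rightarrow y_{\lambda,k}$.
2. Each request $R$ with conditions $K_1,\dots,K_r$ has variables $z_{R,0},\dots,z_{R,r}$. For $1\le k\le r$ there are two rules, $z_{R,k}\Rightarrow z_{R,k-1}$ and $z_{R,k}\Rightarrow\widehat K_k$.
3. The *sensors* are variables $D_j$ and $S_R$, with rules $D_j\Rightarrow\widehat C_j$ and $S_R\Rightarrow z_{R,r}$.

Here $\widehat C$ is obtained from $C$ by replacing each literal with one of its copies. We take $M$ polynomial and large enough that no copy is used twice in items 2 and 3. Thus *every literal occurs in at most two rules*. Variables are ordered as they were introduced, so each head comes after the variables of its body.

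*Controller.* Order the sensors as $D_1$, the $S_{(1,\ell)}$, $D_2$, the $S_{(2,\ell)}$, and so on. For $R=(j,\ell)$, let $\mathrm{Off}(R)$ consist of the copies of $\neg\ell$ and all variables $z_{R',k}$ with $R'\ne R$. The *controller* is the following family of Boolean functions of the sensors.

- $D_j$ is *inhibited* iff some earlier $S_R$ is true.
- $S_{(j,\ell)}$ is *inhibited* iff $D_j$ or some earlier $S_R$ is true.
- An original literal $\lambda$ is *pressed* iff some $S_{(j,\neg\lambda)}$ is true.
- A variable $y$ from items 1 and 2 is *pressed* iff $y\in\mathrm{Off}(R)$ for some true $S_R$. The literal $\neg y$ is pressed iff $y$ is not.

Literals of sensors are never pressed. A literal is *free* if it is true and not pressed.

Pressing a literal is an attempt to make it false. A true sensor $S_{(j,\ell)}$ certifies the conditions of its request. The controller then releases everything that depends on $\neg\ell$, so that $\ell$ can become true.

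**Proposition 3.** *Suppose that an assignment of all variables has the following properties.*

- **(P1)** *Every rule holds.*
- **(P2)** *Every inhibited sensor is false. Every sensor that is not inhibited, and whose rule has a free literal in its body, is true.*
- **(P3)** *If a literal $\lambda$ is true and pressed, and $\neg\lambda$ is not pressed, then some rule containing $\lambda$ has no free literal.*

*Then its restriction to the original variables is locally optimal.*

### 3.4 From the controlled formula to a route system

We now enforce (P1)–(P3) in a linear route system. The two types of players are *drivers* and *tokens*.

*Lanes.* A *lane* $L$ has shared vertices $u_L$ at level 1, $u'_L$ at level 2, and $g_L,h_L$ at level 3. It has one driver, who has the route $(u_L,u'_L,h_L)$. It has at most two tokens. Each of them has a *late* route $(u'_L,g_L)$ and an *early* route $(u_L,g_L)$, the latter with a toll $\tau_L>0$. A player is *on* $L$ if she chooses one of these routes. Other players may have $(g_L)$ or $(h_L)$ as a route, but no other route contains $u_L$ or $u'_L$.

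A driver on $L$ meets every token on $L$. When the driver is away, the toll sends a lone token to $u'_L$. From there she cannot threaten a newcomer at $u_L$, which avoids the situation of Example 1.

**Lemma 2.** *In a settled profile, suppose that the driver of $L$ and a token $t$ of $L$ are not on $L$. Let $\gamma$ be the slope of $g_L$. Let $k$ count the players, other than the driver and tokens of $L$, who can reach $g_L$. If $\gamma k<\frac45\tau_L$, then the early route of $t$ has exposure at most $\tau_L+\gamma(k+1)$.*

*Variables and rules.* Each literal $\lambda$ of a non-sensor variable has a lane $L(\lambda)$. The lanes $L(\lambda)$ and $L(\neg\lambda)$ have the same driver, who has no further route. We read $\lambda$ as *false* iff this driver is on $L(\lambda)$.

Each rule has a *rule token*. She is a token of $L(\lambda)$ for each non-sensor literal $\lambda$ of the rule. If the head is a sensor $s$, she also has the route $(p_s)$ with toll 3, where $p_s$ is a new vertex at level 2.

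*Elements.* The controller is made of *elements* $e=1,\dots,N$. Put $w_e=10^{6(N+1-e)}$. Element $e$ has a vertex $q_e$ at level 3, and a driver with two routes: a *rest* route $(q_e)$ and a *work* route with toll $w_e$. The element is *active* if its driver chooses the work route. There are two kinds of elements.

- For a *terminal* element, the work route is $(h_{L(\lambda)})$ for some $\lambda$.
- For an *internal* element, the work route is the driver's route of a new lane $L_e$. This lane has two tokens, called *positive*, each with an additional *out* route of toll $100w_e$. The element also has a *negative* token, whose routes are $(g_{L_e})$ and an *out* route of toll $3w_e$.

An out route is empty, or consists of one vertex $q_{e'}$ with $e'>e$, or of one vertex $g_{L(\lambda)}$. At most two out routes contain any given $q_{e'}$.

Each sensor $s$ is an internal element $e$ whose rest route is $(p_s,q_e)$ instead of $(q_e)$. We read $s$ as *true* iff $e$ is inactive.

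*Slopes.* List the original literals, then $\neg y,y$ for each auxiliary non-sensor variable $y$ in order, then $\neg s$ for each sensor $s$. Let $W_\lambda$ decrease by a factor 10 at each step of this list, ending with $10^4w_1$. The vertex $p_s$ has slope $W_{\neg s}$, and $q_e$ has slope $10^4w_e$. The lanes are as follows.

| lane | slope of $u,u'$ | slope of $g$ | slope of $h$ | toll $\tau$ |
|---|---|---|---|---|
| $L(\lambda)$ | $W_\lambda$ | $1$ | $1$ | $1$ |
| $L_e$ | $1000w_e$ | $2w_e$ | $0$ | $10w_e$ |

**Lemma 3.** *In a settled profile, the following hold.*

1. *The positive tokens of an internal element are out if it is active, and on its lane otherwise. Its negative token is out iff it is inactive.*
2. *If a chosen out route contains $q_e$, then $e$ is active. Otherwise $e$ is inactive, except possibly when $e$ is a sensor $s$ whose rule token chooses $(p_s)$.*

*Wiring.* Read "out" as 1. By Lemma 3, an internal element that is not a sensor is an OR gate with at most two inputs, two outputs and one negated output. Such gates provide disjunction, negation, duplication and constants. The value of a sensor is given by its negative token. We can therefore wire polynomially many elements so that:

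- for each sensor $e$, exactly one out route contains $q_e$, and it is chosen iff the sensor is inhibited;
- for each non-sensor literal $\lambda$, exactly four out routes contain $g_{L(\lambda)}$, and each is chosen iff $\lambda$ is pressed;
- for each such $\lambda$, exactly one terminal element has work route $(h_{L(\neg\lambda)})$, and it is active iff $\lambda$ is pressed.

The inhibition of a sensor depends only on earlier sensors, so the elements can be numbered as required. All slopes and tolls have polynomially many bits.

**Proposition 4.** *This route system is rigid, and the assignment read from any settled profile satisfies* (P1)–(P3).

*Proof of Theorem 1.* Given an instance of Theorem 3, build the route system above and apply Proposition 2. An equilibrium outcome gives a settled profile. By Propositions 4 and 3, this gives a locally optimal assignment. The upper bounds are in Proposition 1. ∎

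## 4 Social optimality and price of stability

We now prove the lower bound of Theorem 2. In our game, $m$ *travellers* end up on one vertex $z$, where each pays 1. They are driven there one at a time. Pushing the $j$-th traveller costs only about $\varphi_j=(j/m)^d$, after which her way back is closed. The cheap play pays these amounts as tolls, for a total of about $m/(d+1)$. Lanes enforce the order of the steps despite threats.

The bound is trivial for $d\le10$, so let $d\ge11$. Put
$$m=\lceil(3/2)^{d/2}\rceil,\qquad \varepsilon=m(2/3)^d .$$
Then $m\ge2$ and $\varepsilon\le2(2/3)^{d/2}\le1/4$.

For $1\le j\le m$, the route system has vertices $b_j,u_j$ at level 1, $s_j,u'_j$ at level 2, and $o_j$ at level 3. The vertex $z$ is at level 3. The base costs at load $k$ are:

| $b_j,u_j,u'_j$ | $s_j$ | $o_j$ | $z$ |
|---|---|---|---|
| $m(k/2)^d$ | $(\varphi_j+4\varepsilon)(k/2)^d$ | $m(k/3)^d$ | $(k/m)^d$ |

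Stage $j$ has the following players.

| player | type | routes |
|---|---|---|
| traveller $T_j$ | 1 | *short* $(b_j,s_j)$; *long* $(z)$, toll $3\varepsilon$ |
| pusher $P_j$ | 2 | *push* $(s_j,o_j)$; *idle* (empty), toll $\varphi_j+6\varepsilon$ |
| locker $Q_j$ | 2 | *closed* $(b_j,o_j)$; *open* $(u_j,u'_j)$, toll $3\varepsilon$ |
| two tokens, if $j<m$ | 3 | *late* $(u'_j)$; *early* $(u_j)$, toll $2\varepsilon$; *out* $(o_{j+1})$, toll $4\varepsilon$ |

Take the homes as sources. The weight of each vertex is its base cost plus $\varepsilon$. This gives a layered game with horizon 5. Multiplying all weights by a common denominator makes them integers, and changes neither equilibria nor ratios. We keep the unscaled values.

**Proposition 5.** *Every NE of this game has social cost at least $m$. Some play has social cost at most $m/(d+1)+1+48m\varepsilon$.*

*Proof of Theorem 2.* Let $\delta=1/m+48\varepsilon\le97(2/3)^{d/2}$. By Proposition 5, the price of stability is at least
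$$\Big(\frac1{d+1}+\delta\Big)^{-1}\ge d+1-(d+1)^2\delta .$$
The upper bound is in Proposition 1. ∎

*Remark 1.* Theorem 2 is informative only for large $d$. It does not determine the price of stability for affine weights.

## A Proofs of Section 3

### A.1 Proofs of Section 3.1

*Proof of Proposition 1.* Consider the graph on $V\times\{0,\dots,H\}$ with an arc from $(v,t)$ to $(v',t+1)$ whenever $v'=v$ or the guard of $(v,v')$ contains $t+1$. Give the node $x=(v,t)$ the cost function $f_x=\mathrm{wgt}(v)$, or $f_x=0$ if $v$ is a target. Let Player $i$ choose a path from $(\mathrm{src}_i,0)$ to $(\mathrm{tgt}_i,H)$. This is a network congestion game of polynomial size.

Targets cannot be left, so such a path meets no target other than $\mathrm{tgt}_i$. A tuple of paths therefore defines blind strategies with the same costs. Against these strategies, a deviation does not change the positions of the other players. If it has finite cost, it traces another such path. Hence every pure equilibrium of the congestion game is an NE of the TNG.

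These equilibria are the local minima of Rosenthal's potential
$$\Phi=\sum_x\sum_{k=1}^{\mathrm{load}(x)}f_x(k).$$
Best responses are shortest paths, so finding a local minimum is in PLS.

With a common source or target, every integral flow with the prescribed supplies and demands splits into one path per player. As in [FPT04], replace each node $x$ by parallel unit-capacity arcs of costs $f_x(1),\dots,f_x(n)$. A minimum-cost flow then minimizes $\Phi$.

Finally, a polynomial $f$ of degree at most $d$ with non-negative coefficients satisfies
$$\frac{kf(k)}{d+1}\le\sum_{i=1}^kf(i)\le kf(k).$$
So a minimizer of $\Phi$ has social cost at most $d+1$ times the optimum. ∎

### A.2 Proofs of Section 3.2

*Proof of Lemma 1.* Every player can secure a finite cost by following a fixed path. All costs in $\rho$ are thus finite, and all players move at each date $1,\dots,H$.

Let Player $i$ keep her strategy before date $t$, and then follow the given path. She always proposes the earliest possible date, so her moves take place. The history up to date $t$ is unchanged, so at date $t+1$ the others stand where they do in $\rho$. Whatever they do afterwards, at most $r(v_k)$ of them share $v_k$ with her. The bound follows because weights are non-decreasing. ∎

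*Proof of Proposition 2.* Add a layer 0 with one source per type, of base cost 0, linked to all homes of that type. Each source holds as many players as it has homes, and these players aim at the target of that type. Let
$$X=1+(\text{largest toll})+3n\cdot(\text{largest slope}),$$
and give each home the base cost $2X(k-1)$. Targets and the sink have base cost 0. Let $\kappa$ be the least integer with $(5/4)^\kappa\ge7\alpha$. The two games have weights
$$\mathrm{wgt}(v)(k)=2X+c_v(k)\qquad\text{and}\qquad\mathrm{wgt}(v)(k)=1+\big(5c_v(k)\big)^\kappa ,$$
respectively. Both have polynomial size, and the first weights are affine with non-negative coefficients.

We first show that an equilibrium outcome cannot contain the following situation:

> (∗) A player incurs a base cost of at least $A\ge1$ at some vertex. She has a deviation as in Lemma 1 for which the base costs in the bound, including those already paid, sum to less than $4A/5$.

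In the first game, she pays at least $12X+A$, while the bound is less than $12X+4A/5$. In the second game, she pays at least $(5A)^\kappa$, while the bound is at most
$$\alpha\big(6+(4A)^\kappa\big)<7\alpha(4A)^\kappa\le(5A)^\kappa .$$
Both contradict Lemma 1.

If two players share a home, they incur a base cost of at least $2X$ there, and another home of their type is empty. Deviating at date 0 to that home and one of its routes has total base cost at most $X$. This is (∗).

So each home holds one player, and the private vertices occupied at date 2 define a profile. By rigidity, each player visits all vertices of her chosen route. She thus incurs a base cost of at least her peak at some vertex. Her base cost at the source and at her home is 0. If the profile were not settled, a deviation at date 1 would give (∗). ∎

### A.3 Proofs of Section 3.3

*Proof of Proposition 3.* We use the following observation.

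> (†) Let $y$ be an auxiliary non-sensor variable that is not pressed. If every rule with head $y$ has a free literal in its body, then $y$ is free.

Otherwise $\neg y$ would be true and pressed, and every rule containing it would have a free literal, against (P3). In particular, if an original literal is free and its copies are not pressed, then all its copies are free.

*No $S_R$ is true.* Suppose that $S_R$ is true, with $R=(j,\ell)$. By (P2), no other $S_{R'}$ is true. The only pressed original literal is then $\neg\ell$, and the pressed auxiliary variables are those of $\mathrm{Off}(R)$. By (†), all copies of true original literals other than $\neg\ell$ are free.

If $\ell$ were true, the body $\widehat C_j$ would have a free literal. The sensor $D_j$ precedes $S_R$, so it is not inhibited. It would thus be true and would inhibit $S_R$, a contradiction. Hence $\neg\ell$ is true.

We claim that all variables of $\mathrm{Off}(R)$ are false. If not, let $y$ be the last true one. By (P3), some rule with $y$ in its body has no free literal. Its head is not $D_j$, $S_R$, a variable $z_{R,k}$, or a copy of a literal other than $\neg\ell$, because the bodies of those rules avoid $\mathrm{Off}(R)$. Three cases remain.

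- The head lies in $\mathrm{Off}(R)$. It comes after $y$, so it is false. Its negation is not pressed, and is therefore free.
- The head is $S_{R'}$ with $R'\ne R$, or $D_i$ with $i>j$. It is false, in the second case because it is inhibited. Its negation is free.
- The head is $D_i$ with $i<j$. Then $\neg\ell\in C_i$, so $C_i\setminus\{\neg\ell\}$ is a condition of $R$. Since $S_R$ is true, (P1) implies that this condition has a true literal. The copy of that literal in $\widehat C_i$ is free.

Each case is a contradiction, which proves the claim.

In particular $\neg y_{\neg\ell,1}$ is free. So the only rule containing $\neg\ell$ has a free literal. But $\neg\ell$ is true and pressed, and $\ell$ is not pressed. This contradicts (P3).

*No request is improving.* Since no $S_R$ is true, no original literal and no auxiliary variable is pressed. By (†), all copies of true original literals are free. Suppose that $R=(j,\ell)$ is improving. By (†), the variables $z_{R,0},z_{R,1},\dots$ are all free. By (P1), $D_j$ is false, so $S_R$ is not inhibited. Then (P2) makes $S_R$ true, a contradiction. ∎

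### A.4 Proofs of Section 3.4

Between distinct shared vertices, the only paths go from $u_L$ to $u'_L$, from either of these to $g_L$ and $h_L$, and from $p_s$ to the vertex $q_e$ of the same sensor. All exposures below are computed from this fact.

*Proof of Lemma 2.* Suppose that the other token of $L$ exists and chooses her early route. Her peak is at least $\tau_L$. No other player can reach $u'_L$, so her late route has exposure $\gamma k<\frac45\tau_L$. This is impossible in a settled profile. Hence nobody can reach $u_L$, and at most $k+1$ players can reach $g_L$. ∎

*Proof of Lemma 3.* Write $w=w_e$. At most four players can reach a vertex $q_{e'}$, and at most seven can reach a vertex $g_{L(\lambda)}$. So the exposure of an out route of $e$ exceeds its toll by at most $\max(3\cdot10^4\cdot10^{-6}w,\,6)\le w/10$.

(1) Suppose that $e$ is active. A positive token on $L_e$ would have peak at least $1000w$, against an exposure of at most $101w$ for her out route. So both positive tokens are out. The route $(g_{L_e})$ of the negative token then has exposure $2w<\frac45\cdot3w$, so she is not out.

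Suppose that $e$ is inactive. A positive token who is out would have peak at least $100w$. By Lemma 2 with $k\le1$, her early route would have exposure at most $14w$. So both positive tokens are on $L_e$. On $(g_{L_e})$, the negative token would have peak $4w$, while her out route has exposure at most $3.1w<\frac45\cdot4w$. So she is out.

(2) The work route has exposure at most $w+4\cdot1000w$ for an internal element, and at most $w+3$ for a terminal one. If a chosen out route contains $q_e$, a resting driver would have peak at least $10^4w$. So $e$ is active.

Otherwise, outside the stated exception, no other player can reach a vertex of the rest route. That route has exposure 0, while a working driver has peak at least $w$. So $e$ is inactive. ∎

*Proof of Proposition 4.* The vertex $g_L$ leads only to the target of the tokens, and $h_L$ only to that of the drivers. So a driver entering $u_L$ must continue through $u'_L$ and $h_L$, and a token entering $u_L$ or $u'_L$ must pass through $g_L$. A driver entering $p_s$ must continue through $q_e$. All other routes have at most one shared vertex. This proves rigidity.

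Fix a settled profile. By Lemma 3 and induction on $e$, the wiring computes the controller on the current values of the sensors. We say that a rule token *sits at* $\lambda$ if she is on $L(\lambda)$, or if $\lambda=\neg s$ and she chooses $(p_s)$.

*Proof of* (P1). We show that every rule token sits at a true literal. Suppose that one sits at a false literal $\lambda$. Her route shares a vertex of slope $W_\lambda$ with that of the corresponding driver, so both have peak at least $W_\lambda$.

- If $\lambda$ is in the body, then the negated head comes later in the list defining $W$. The token has a route at the negated head with exposure at most $2W_\lambda/10+6$.
- If $\lambda=\neg y$ for a non-sensor head $y$, then the driver's route on $L(y)$ has exposure at most $4W_\lambda/10+3$.
- If $\lambda=\neg s$ for a sensor $s$, then the driver's work route has exposure at most $4001w_1$.

Since $W_\lambda\ge10^4w_1$, each of these exposures is less than $\frac45W_\lambda$, a contradiction.

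*Position of the rule tokens.* Let $\mu$ be a free literal of a rule whose token does not sit at $\mu$. If $\mu$ is a non-sensor literal, then no chosen out route contains $g_{L(\mu)}$. Lemma 2 with $k=0$ gives the token a route of exposure at most 2. If $\mu=\neg s$, her route $(p_s)$ has exposure 3.

A token sitting at a pressed literal has peak at least 4, and a token choosing $(p_s)$ has peak at least 3. Since $3<\frac45\cdot4$ and $2<\frac45\cdot3$, we obtain:

- (i) if a rule has a free literal, its token does not sit at a pressed literal;
- (ii) if the rule of a sensor $s$ has a free literal in its body, its token does not choose $(p_s)$.

*Proof of* (P2). This follows from (ii), Lemma 3(2) and the wiring.

*Proof of* (P3). Let $\lambda$ be true and pressed, with $\neg\lambda$ not pressed. Suppose that every rule containing $\lambda$ has a free literal. By (i), no token is on $L(\lambda)$. The terminal element with work route $(h_{L(\lambda)})$ is inactive, because $\neg\lambda$ is not pressed. So the driver's route on $L(\lambda)$ has exposure 0.

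But this driver is on $L(\neg\lambda)$. Since $\lambda$ is pressed, she shares $h_{L(\neg\lambda)}$ with the driver of an active terminal element. Her peak is at least 1, a contradiction. ∎

## B Proofs of Section 4

*Proof of Proposition 5.* The base cost is at most $\varepsilon$ at $b_j,u_j,u'_j,s_j$ under load 1, and at $o_j$ under load at most 2. It is at least $m$ at $b_j,u_j,u'_j$ under load at least 2, and at $o_j$ under load at least 3.

*A cheap play.* Let all travellers be short, all pushers idle, all lockers open and all tokens out. The base costs of stage $j$ sum to at most
$$2\varepsilon+(\varphi_j+6\varepsilon)+5\varepsilon+10\varepsilon=\varphi_j+23\varepsilon .$$
Each of the at most $5m$ players pays a further $5\varepsilon$. Since $\sum_j\varphi_j\le m/(d+1)+1$, the social cost is at most $m/(d+1)+1+48m\varepsilon$.

*Equilibria.* The system is rigid. From $b_j$, the target of type 1 can only be reached through $s_j$. The target of type 2 can only be reached from $b_j$ or $s_j$ through $o_j$, and from $u_j$ through $u'_j$. All other routes have at most one shared vertex.

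Suppose that an NE has social cost less than $m$, and consider the profile it chooses at date 1. By Lemma 1 with $t=0$, the total base cost of each player is at most the exposure of each of her routes. By rigidity, no two chosen routes share a vertex $b_j$, $u_j$ or $u'_j$, and no three share a vertex $o_j$. For $j<m$ we get two facts.

(a) *If $Q_j$ is open, then $Q_{j+1}$ is open and $P_{j+1}$ is idle.* Indeed, both tokens of stage $j$ must be out, so no further chosen route contains $o_{j+1}$.

(b) *If $Q_j$ is closed, then no token of stage $j$ is out.* Suppose that one is out, paying at least $4\varepsilon$. The other is not early: she would pay at least $2\varepsilon$, while her late route would have exposure at most $\varepsilon$. So the early route of the first token has exposure at most $3\varepsilon$, a contradiction.

If all lockers were closed, all travellers would be long, and each would pay at least 1. The social cost would then be at least $m$. So let $j$ be the least index such that $Q_j$ is open.

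By (a), $Q_i$ is open and $P_i$ is idle for all $i>j$. For these $i$, the short route of $T_i$ has exposure at most $2\varepsilon<3\varepsilon$, so $T_i$ is short. By (b), or because $j=1$, no token can reach $o_j$. There are three cases.

- *$T_j$ is long.* The closed route of $Q_j$ has exposure at most $2\varepsilon$, since nobody else can reach $b_j$ and at most $P_j$ can reach $o_j$. But $Q_j$ pays at least $3\varepsilon$.
- *$T_j$ is short and $P_j$ is idle.* Only $T_j$ can reach $s_j$ or $o_j$. So the push route has exposure at most $\varphi_j+5\varepsilon$. But $P_j$ pays $\varphi_j+6\varepsilon$.
- *$T_j$ is short and $P_j$ pushes.* Then $T_j$ pays at least $\varphi_j+4\varepsilon$. Only $T_1,\dots,T_{j-1}$ may be able to reach $z$. So her long route has exposure at most $\varphi_j+3\varepsilon$.

Each case contradicts Lemma 1. Hence every NE has social cost at least $m$. ∎
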